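\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\dist}{dist}

\title{On Fixed-Time Stability of the Korpelevich Dynamics\\
via a Change of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-monotone variational inequalities can have non-convex and unbounded solution sets, which complicates the analysis of the dynamics designed to solve them. Arefizadeh, Garg, and Nedi\'c recently used non-smooth Lyapunov theory to obtain fixed-time stability of such a set under a scaled Korpelevich dynamics. In this paper, we give a short and elementary proof of their theorem, with the same hypotheses and a settling-time bound at least as good. We first prove exponential decay for the unscaled dynamics by differentiating a single quadratic function. Then, we construct the scaled trajectories by a change of time, so that the settling time is bounded by the integrals of two exponentials. The same construction yields existence, uniqueness, and feasibility of the trajectories. We conclude with a comparison to the original proof, in which our argument also closes two gaps.
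\end{abstract}

\section{Introduction}
A classical way to solve a variational inequality (VI) is to follow a differential equation whose equilibria are its solutions. Such equations are often modeled on discrete-time schemes, such as the projection method \cite{FP} or the Korpelevich method \cite{Kor}. Under strong monotonicity or strong pseudomonotonicity, the projection dynamics converges exponentially \cite{HSV}.

Faster convergence is described by finite-time stability \cite{BB} and by fixed-time stability \cite{Pol}, in which one time bound serves all initial states. These properties have been obtained by scaling the vector field for gradient flows \cite{Cor,GP}, for proximal dynamics \cite{GBGB}, and for more general systems with a unique equilibrium \cite{OJ,Garg}.

The study \cite{AGN} treats non-monotone VIs that may have many solutions. Its main result \cite[Theorem~5]{AGN} is the fixed-time stability of the solution set under a scaled Korpelevich dynamics. The proof there, which is the only one we know of, works directly with the scaled, non-Lipschitz system. It uses the Clarke subdifferential of the squared distance, set-valued Lie derivatives, a Krein--Milman argument, and a fixed-time Lyapunov lemma based on Rademacher's theorem. It also needs a tangent-cone invariance theorem, a non-Lipschitz uniqueness criterion, and a continuation theorem.

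In this paper, we prove that result using only calculus, the Picard--Lindel\"of theorem, and basic properties of the projection. The ingredients have precedents. The Lyapunov function and the averaging argument for feasibility are those of \cite{AGN}. The estimates \eqref{eq:contr} and \eqref{eq:sigmaW} appear in \cite{GBGB,AGN}. Changes of time are used to compute settling times in \cite[Lemma~8]{Ald} and to prove uniqueness in \cite{GBGB,OJ}, in each case for a single equilibrium. Splitting a trajectory at a level set goes back to \cite{Pol}. We prove every one of these steps that we use. Our contributions are:

\noindent(1) {\it Exponential stability without generalized gradients.} The Lyapunov function is a minimum of quadratics, so it suffices to differentiate one quadratic that attains the minimum (Theorem~\ref{thm:exp}).

\noindent(2) {\it Fixed-time stability without a fixed-time Lyapunov lemma.} We write down the trajectories of the scaled system and read off their well-posedness and settling time (Theorem~\ref{thm:main}). This also gives a sharper bound (Remark~\ref{rem:opt}).

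\noindent(3) {\it Two repairs.} The new proof avoids two assertions in the original one that fail in general (Example~\ref{ex:cross}, Example~\ref{ex:cone}).

Section~\ref{sec:prelim} states the problem and three short lemmas. Section~\ref{sec:main} proves the stability results. Section~\ref{sec:disc} compares the two proofs and comments on unconstrained VIs, and Section~\ref{sec:concl} concludes.

\section{Problem Statement and Preliminaries}\label{sec:prelim}
\textit{Notations}: All norms are Euclidean, including those of pairs $(x,y)$, and $\dist(x,X)=\inf_{v\in X}\|x-v\|$. The projection on a closed convex set $K$ is $\Pi_K$. It is non-expansive, and a point $v\in K$ equals $\Pi_K[a]$ if and only if $\langle a-v,x-v\rangle\le0$ for all $x\in K$.

Throughout, $K\subseteq\mathbb R^m$ is nonempty, closed, and convex, and $F:K\to\mathbb R^m$ is Lipschitz continuous with a constant $L>0$.

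\begin{defn}
The solution set of {\rm VI}$(K,F)$ is
\[X^*=\{v\in K\mid \langle F(v),x-v\rangle\ge0\ \hbox{ for all }x\in K\}.\]
\end{defn}

For $\tau>0$, let $P_\tau(x)=\Pi_K[x-\tau F(x)]$. By the characterization of the projection, $X^*$ is the set of fixed points of $P_\tau$. In particular, $X^*$ is closed. The following condition is \cite[Assumption~1]{AGN}.

\begin{assum}\label{as:main}
The set $X^*$ is nonempty, and there is $\eta>0$ such that each $x\in K$ has a nearest point $v_x$ in $X^*$ with
\[\langle F(x)-F(v_x),x-v_x\rangle\ge\eta\|x-v_x\|^2.\]
\end{assum}

We use this inequality only through the next estimate.

\begin{lem}\label{lem:contr}
Under Assumption~\ref{as:main}, for all $x\in K$ and $\tau>0$,
\begin{equation}\label{eq:contr}
\|P_\tau(x)-v_x\|^2\le(1-2\tau\eta+\tau^2L^2)\,\|x-v_x\|^2.
\end{equation}
\end{lem}
\begin{proof}
Since $v_x=P_\tau(v_x)$, the left-hand side is at most $\|x-v_x-\tau(F(x)-F(v_x))\|^2$. Expand the square, and use Assumption~\ref{as:main} and the Lipschitz continuity of $F$.
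\end{proof}

\begin{defn}\textbf{Stable and fixed-time stable (FxTS) set}:
A closed positively invariant set $M$ of a system is stable if, for each $\varepsilon>0$, all trajectories that start close enough to $M$ stay within distance $\varepsilon$ of it. It is FxTS if, in addition, the settling time $T(z_0)$, at which the trajectory from $z_0$ first reaches $M$, is finite and bounded over all initial states $z_0$.
\end{defn}

We also need two facts about functions of one real variable.

\begin{lem}\label{lem:touch}
Let $g:[0,\infty)\to\mathbb R$ be continuous. Suppose that for each $s_0\ge0$ there is a differentiable function $h\ge g$ with $h(s_0)=g(s_0)$ and $h'(s_0)\le0$. Then, $g$ is nonincreasing.
\end{lem}
\begin{proof}See Appendix~\ref{ap:touch}.\end{proof}

\begin{lem}\label{lem:int}
Let $A,B,d,p>0$ and $0<b\le\infty$. Let $w:[0,b)\to(0,\infty)$ be such that $e^{ds}w(s)$ is nonincreasing. Then,
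\[\int_0^b\min\Big\{\frac{A}{w(s)},\,Bw(s)^p\Big\}\,\mathrm ds\le\frac{A}{dR}+\frac{BR^p}{dp}\qquad\hbox{for every }R>0.\]
\end{lem}
\begin{proof}See Appendix~\ref{ap:int}.\end{proof}

\section{Constrained VI}\label{sec:main}
We first analyze the unscaled Korpelevich system, and then transfer the result to the scaled one.

\subsection{Exponential Stability}
With $z=(x,y)\in K\times K$ and $\alpha>0$, the continuous-time Korpelevich system is
\begin{equation}\label{eq:nominal}
\dot z=f(z):=H(z)-z,\qquad H(x,y)=\big(\Pi_K[x-\alpha F(y)],\ \Pi_K[x-\alpha F(x)]\big).
\end{equation}
We denote its time variable by $s$. The field $f$ vanishes on the closed set $M=\{(v,v)\mid v\in X^*\}$. Define
\[W_v(z)=\|(x-v,\,x-y)\|,\qquad W(z)=\min_{v\in X^*}W_v(z)=\big(\dist^2(x,X^*)+\|x-y\|^2\big)^{1/2}.\]
The linear map $(a,b)\mapsto(a,a-b)$ is its own inverse, has norm at most $2$, and sends $z-(v,v)$ to $(x-v,x-y)$. Hence,
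\begin{equation}\label{eq:Wdist}
\tfrac12W(z)\le\dist(z,M)\le2W(z).
\end{equation}

\begin{thm}\label{thm:exp}
Let Assumption~\ref{as:main} hold, let $0<\alpha<\min\{\frac{\eta}{L^2},\frac1{2L}\}$, and set
\[d=\min\big\{\alpha(\eta-\alpha L^2),\ \tfrac12-\alpha L\big\}>0.\]
Then, from each $z_0\in K\times K$, the system \eqref{eq:nominal} has a unique solution $z:[0,\infty)\to K\times K$, and $e^{ds}W(z(s))$ is nonincreasing. In particular, $\dist(z(s),M)\le4e^{-ds}\dist(z_0,M)$.
\end{thm}
\begin{proof}
Extend $F$ to $\mathbb R^m$ as $F\circ\Pi_K$. Then $f$ is globally Lipschitz, so \eqref{eq:nominal} has a unique global solution. By variation of constants,
\[z(s)=e^{-s}z_0+\int_0^se^{\tau-s}H(z(\tau))\,\mathrm d\tau.\]
This is an average, with total weight $1$, of points of the closed convex set $K\times K$. Thus, $z(s)\in K\times K$.

Fix $s_0\ge0$ and write $z(s_0)=(x,y)$. Let $v=v_x$, $r=\|x-v\|$, $u=x-y$, and $\delta=\Pi_K[x-\alpha F(y)]-P_\alpha(x)$. At time $s_0$, we have
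\[\dot x=P_\alpha(x)-x+\delta,\qquad \dot x-\dot y=\delta-u,\qquad\|\delta\|\le\alpha L\|u\|.\]
We differentiate the quadratic $W_v^2$ at $s_0$, keeping $v$ fixed. Using the Cauchy--Schwarz inequality with $2ab\le a^2+b^2$, and then \eqref{eq:contr}, we obtain
\begin{align*}
\frac{\mathrm d}{\mathrm ds}W_v^2
&=\big(2\langle x-v,P_\alpha(x)-v\rangle-2r^2\big)+2\langle x-v,\delta\rangle+2\langle u,\delta-u\rangle\\
&\le\big(\|P_\alpha(x)-v\|^2-r^2\big)+\big(\alpha^2L^2r^2+\|u\|^2\big)-2(1-\alpha L)\|u\|^2\\
&\le-2\alpha(\eta-\alpha L^2)r^2-(1-2\alpha L)\|u\|^2\ \le\ -2dW_v^2.
\end{align*}
Since $W_v\ge W$, with equality at $z(s_0)$, Lemma~\ref{lem:touch} applies with $g(s)=e^{2ds}W(z(s))^2$ and $h(s)=e^{2ds}W_v(z(s))^2$. Hence, $e^{ds}W(z(s))$ is nonincreasing. The last claim follows from \eqref{eq:Wdist}.
\end{proof}

\subsection{Fixed-time Stability}
For $\lambda>0$ and $0<\zeta<\frac12$, let $\sigma(z)=\|(x-P_\lambda(x),\,x-y)\|$, so that $\sigma^2$ is the function $S_\lambda$ of \cite{AGN}. The scaled Korpelevich system on $K\times K$ is
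\begin{equation}\label{eq:scaled}
\dot z=\rho(z)f(z),\qquad
\rho=\begin{cases}\sigma+\sigma^{2\zeta-1}&\hbox{if }\sigma>0,\\ 0&\hbox{if }\sigma=0.\end{cases}
\end{equation}
The next result contains \cite[Theorem~5]{AGN}, together with the well-posedness of \eqref{eq:scaled}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:main} hold, and let $\alpha$ and $d$ be as in Theorem~\ref{thm:exp}. Let $0<\zeta<\frac12$, $0<\lambda<\frac{2\eta}{L^2}$, and\footnote{By \eqref{eq:contr}, the radicand can be negative only in the degenerate case $X^*=K$. If it is negative, take $c=0$.} $c=\sqrt{1-2\lambda\eta+\lambda^2L^2}<1$. Then, from each $z_0\in K\times K$, the system \eqref{eq:scaled} has a unique solution $[0,\infty)\to K\times K$. The set $M$ is FxTS for this system, and
\begin{equation}\label{eq:bound}
\sup_{z_0\in K\times K}T(z_0)\le\frac1{\sqrt2\,d(1-c)}+\frac{2^{\frac12-\zeta}(1+c)}{d(1-c)^{2\zeta}(1-2\zeta)}.
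\end{equation}
\end{thm}
\begin{proof}
Let $p=1-2\zeta$. By \eqref{eq:contr}, the vectors that define $\sigma$ and $W=W_{v_x}$ are at distance $\|P_\lambda(x)-v_x\|\le cW$ from each other. Thus, on $K\times K$,
\begin{equation}\label{eq:sigmaW}
(1-c)W\le\sigma\le(1+c)W.
\end{equation}
So the Lipschitz function $\sigma$ vanishes exactly on $M$, and $\rho f$ is locally Lipschitz off $M$. Since $f$ is Lipschitz and vanishes on $M$, \eqref{eq:Wdist} gives $\|f\|\le CW$ for a constant $C$. Hence $\|\rho f\|\le\frac{C}{1-c}(\sigma^2+\sigma^{2\zeta})$, and $\rho f$ is continuous at the points of $M$ as well.

\smallskip\noindent{\it Change of time.} Let $z(\cdot)$ solve the unscaled system \eqref{eq:nominal} from $z_0\notin M$. It never meets $M$, because a non-constant solution of a Lipschitz equation cannot reach an equilibrium. Define
\[\theta(s)=\int_0^s\frac{\mathrm d\tau}{\rho(z(\tau))},\qquad T=\lim_{s\to\infty}\theta(s).\]
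By \eqref{eq:sigmaW}, we have
\[\frac1\rho\le\min\Big\{\frac1\sigma,\ \sigma^p\Big\}\le\min\Big\{\frac1{(1-c)W},\ (1+c)^pW^p\Big\}.\]
Therefore, Theorem~\ref{thm:exp} and Lemma~\ref{lem:int} give
\begin{equation}\label{eq:R}
T\le\frac1{d(1-c)R}+\frac{(1+c)^pR^p}{dp}\qquad\hbox{for every }R>0.
\end{equation}
For $R=\sqrt2$, this is at most the right-hand side of \eqref{eq:bound}, since $(1+c)^p\le(1+c)/(1-c)^{2\zeta}$.

\smallskip\noindent{\it Existence.} The speed $\|\dot z(s)\|\le CW(z_0)e^{-ds}$ is integrable and $W(z(s))\to0$, so $z(s)$ converges to a point $z_\infty\in M$. Set
\[\hat z(t)=z(\theta^{-1}(t))\quad\hbox{for }0\le t<T,\qquad \hat z(t)=z_\infty\quad\hbox{for }t\ge T.\]
This curve is continuous and lies in $K\times K$. It satisfies \eqref{eq:scaled} for $t<T$ by the chain rule, for $t>T$ trivially, and hence at $t=T$ by the continuity of $\rho f$. It first reaches $M$ at time $T$, and $W$ is nonincreasing along it. For $z_0\in M$, take $\hat z\equiv z_0$.

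\smallskip\noindent{\it Uniqueness and stability.} Since $\rho f$ is locally Lipschitz off $M$, any solution that starts off $M$ agrees with the corresponding curve $\hat z$ until it reaches $M$. Thus, along any solution, $W$ is nonincreasing on every time interval on which it is positive. A continuous function with this property cannot rise from zero, so no solution leaves $M$. As the field vanishes on $M$, the curve $\hat z$ is the only solution from $z_0$. Finally, $M$ is stable because, by \eqref{eq:Wdist},
\[\dist(\hat z(t),M)\le2W(z_0)\le4\dist(z_0,M)\qquad\hbox{for all }t\ge0.\qedhere\]
\end{proof}

\begin{rem}\label{rem:opt}
Choosing $R$ in \eqref{eq:R} so that $((1+c)R)^{1+p}=\frac{1+c}{1-c}$ minimizes the bound and gives
\[\sup_{z_0\in K\times K}T(z_0)\le\frac{2(1-\zeta)}{d(1-2\zeta)}\left(\frac{1+c}{1-c}\right)^{\frac{1-2\zeta}{2-2\zeta}}.\]
For fixed $d$ and $\zeta$, this grows more slowly than $(1-c)^{-1/2}$ as $c\to1$, while \eqref{eq:bound} grows like $(1-c)^{-1}$.
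\end{rem}

\section{Discussion}\label{sec:disc}
Nothing in this section is needed for the preceding proofs.

\subsection{Comparison with the Original Proof}
Lemma~\ref{lem:touch} takes the place of the non-smooth calculus in \cite[Lemmas~2, 6, and~7]{AGN}. That calculus requires an estimate at every nearest solution, whereas Lemma~\ref{lem:touch} requires it at just one, which is what Assumption~\ref{as:main} supplies. The change of time and Lemma~\ref{lem:int} take the place of the fixed-time, invariance, and well-posedness results \cite[Lemmas~1, 8, and~10]{AGN}. They also remove the need for a second Lyapunov computation for the scaled system.

The following examples locate the two gaps mentioned in the introduction.

\begin{exmp}\label{ex:cross}
The proofs of \cite[Theorems~4 and~5]{AGN} apply \eqref{eq:contr} to $\Pi_K[x-\alpha F(y)]$ in place of $P_\alpha(x)$. For \eqref{eq:scaled}, they conclude that
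\[\langle x-v,\dot x\rangle\le-\rho\,\big(\alpha\eta-\tfrac12\alpha^2L^2\big)\|x-v\|^2\]
for a nearest solution $v$. Take $K=\mathbb R$ and $F(x)=x$, so that $\eta=L=1$ and $v=0$. At $(x,y)=(1,-1)$, the left-hand side equals $\alpha\rho>0$, and the right-hand side is negative. The omitted term is $\rho\langle x-v,\delta\rangle$. The proof of Theorem~\ref{thm:exp} absorbs it without changing the constant $d$.
\end{exmp}

\begin{exmp}\label{ex:cone}
The proof of \cite[Lemma~10]{AGN} takes the sublevel sets of $W$ to be compact. Let $K=\mathbb R^2$ and $F(x)=(0,\,x_2-|x_1|)$, so that $L=\sqrt2$ and $X^*=\{x\mid x_2=|x_1|\}$. Assumption~\ref{as:main} holds with $\eta=1$. To check this, let $x_1\ge0$ by symmetry. If $x_1+x_2\ge0$, then $v_x=\frac{x_1+x_2}2(1,1)$ gives $\langle F(x),x-v_x\rangle=\|x-v_x\|^2$. Otherwise, $v_x=0$ gives $\langle F(x),x\rangle=x_2^2-x_1x_2\ge\|x\|^2$. Here $X^*$ is non-convex and unbounded, so no nonempty sublevel set of $W$ is compact.
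\end{exmp}

\subsection{Unconstrained VI}
Lemma~\ref{lem:int} also gives the settling-time estimate of \cite[Theorem~3]{AGN}. There, $K=\mathbb R^m$, the mapping $F$ is continuously differentiable, and Assumption~\ref{as:main} is replaced by an error bound and eigenvalue conditions. The latter imply $\|\nabla F(x)^\top F(x)\|^2\ge\eta\|F(x)\|^2$. The dynamics is
\[\dot x=-\rho\,\nabla F(x)^\top F(x),\qquad \rho=w+w^{-\gamma},\qquad w=\|F(x)\|,\qquad 0<\gamma<1.\]
Along any solution, let $[0,T)$ be the maximal initial interval on which $w>0$. On it, $\dot w\le-\eta\rho w$. Thus $e^{\eta s}w$ is nonincreasing in the new time $s=\int_0^t\rho$, which ranges over some interval $[0,b)$. Lemma~\ref{lem:int} with $A=B=R=1$ yields
\[T=\int_0^b\frac{\mathrm ds}{\rho}\le\int_0^b\min\{w^{-1},w^\gamma\}\,\mathrm ds\le\frac{1+\gamma}{\eta\gamma},\]
which is half of the bound in \cite[Theorem~3]{AGN}.

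\section{Conclusion}\label{sec:concl}
We have derived the fixed-time stability theorem of \cite{AGN} from one differentiation of a quadratic and one change of time, with no additional hypotheses. The argument identifies the settling time exactly as $\int_0^\infty\mathrm ds/\rho(z(s))$ along the unscaled trajectory. This formula may be useful in comparing other scaling factors.

\appendix
\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:touch}}\label{ap:touch}
\begin{proof}
Otherwise, there are $a<b$ and $\varepsilon>0$ with $g(b)-\varepsilon b>g(a)-\varepsilon a$. Then $g(s)-\varepsilon s$ attains its minimum over $[a,b]$ at some $s_0<b$. For the corresponding $h$, the point $s_0$ also minimizes $h(s)-\varepsilon s$ over $[a,b]$. Hence $h'(s_0)\ge\varepsilon$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:int}}\label{ap:int}
\begin{proof}
Let $s_0=\sup(\{0\}\cup\{s\mid w(s)>R\})$, which is finite since $w(s)\le w(0)e^{-ds}$. As $w$ is decreasing, we have $w>R$ before $s_0$ and $w\le R$ after $s_0$. Comparing $e^{ds}w(s)$ with its values at times tending to $s_0$ gives
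\[w(s)\ge Re^{d(s_0-s)}\quad\hbox{for }s<s_0,\qquad w(s)\le Re^{-d(s-s_0)}\quad\hbox{for }s>s_0.\]
Thus, the integral is at most
\[\frac AR\int_{-\infty}^{s_0}e^{-d(s_0-s)}\,\mathrm ds+BR^p\int_{s_0}^\infty e^{-dp(s-s_0)}\,\mathrm ds=\frac A{dR}+\frac{BR^p}{dp}.\qedhere\]
\end{proof}

\end{document}
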